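# Convergence of Action Value Based Monte Carlo Learning for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins showed that if his Monte Carlo algorithm for partially observable Markov decision processes (POMDPs) settles on a policy, then that policy is locally optimal. He conjectured that it always settles. We prove the conjecture for the basic form of the algorithm, which updates one randomly chosen action value per episode, using learning rates $c/t$ with $c<1$. For almost every initialization, the greedy policy changes finitely often with probability 1 and ends at a local optimum. Different actions may have exactly equal values, and no comparison thresholds, batches, or restarts are used. The statement is false for every $c\ge1$. We also study sample averaging with on-policy episodes shared among many action values. Within a natural family of sampling rules, the algorithm converges on all POMDPs without tied action values if and only if greedy and non-greedy actions are sampled equally often. Finally, we show that the conjecture is false for the settings of Perkins's experiments, even without ties.

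## 1 Introduction

Action-value methods are unreliable under partial observability. Pendrith and McGarity [10] showed that several of them can converge to policies that are not locally optimal. Perkins [11] gave a definition of action value under which a policy is locally optimal exactly when it is greedy for its own action values. His Theorem 2 says that the resulting Monte Carlo algorithm ends at a local optimum, *provided that it converges*. He later obtained probability-one and PAC guarantees for variants drawn from stochastic optimization [12]. Those variants require a new action to pass a comparison threshold, and they restart their learning rates whenever the policy changes.

More is known for fully observable problems. Tsitsiklis [14] proved convergence of Monte Carlo control under uniform updating. Oliviers and Vinnicombe [8, 9] recently showed that uniformity over the actions within each state is enough, and non-uniform updating is known to cause failures [3, 4, 9]. Their convergence proof rests on the policy improvement theorem, which is unavailable here. In a POMDP, two changes that are each improvements can be harmful together, and so can two changes that each leave the value unchanged. Tied actions pose a further problem, since noise can exchange them forever.

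We remove the convergence hypothesis from Perkins's theorem, with ties allowed. The main idea is that an update to one action value is an injective map of the whole table that nearly preserves volume. The table therefore cannot concentrate near the points where two decisions are in doubt at once. Volume arguments have been used for continuous-time best-response dynamics in generic potential games [13] and for alternating gradient methods [1]. The fact that small learning rates can break ties permanently is familiar from urn models [6]. We combine these ideas with an estimate over all time scales that controls noise and ties together.

We then consider the two devices that Perkins used to save episodes. For problems without ties, we determine which relative frequency of on-policy episodes gives convergence. The counterexamples are in the Appendices.

## 2 Episodic POMDPs and Tabular Policies

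We use the setting of [11]. Episodes start independently from a fixed distribution, and the state and observation sets are arbitrary. An episode with rewards $r_0,r_1,\ldots$ has return $\sum_i\gamma^ir_i$, where $\gamma\in[0,1]$.

A fixed function sorts histories into $k$ classes, called *partitions*. Partition $\rho$ has a finite action set $A(\rho)$, and a *policy* $\pi$ selects an action $\pi(\rho)\in A(\rho)$ for every $\rho$. This covers reactive policies, history windows, and finite-state memories. We write $\pi\leftarrow(\rho,a)$ for the policy obtained from $\pi$ by setting the action at $\rho$ to $a$. A pair $(\rho,a)$ is an *entry*, and $d$ is the number of entries.

If $\rho$ first occurs at step $i_\rho$ of an episode, let $G_\rho=\sum_{i\ge i_\rho}\gamma^ir_i$. We assume that the return and the variables $G_\rho$ have finite moments of all orders under every policy. This holds, for example, if rewards are bounded and either $\gamma<1$ or episode lengths have exponential tails.

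## 3 Action Value, Local Optimality, and Ties

Let $V^\pi$ be the expected return of $\pi$. The policy is *locally optimal* if $V^\pi\ge V^{\pi\leftarrow(\rho,a)}$ for every entry. Let $P^\pi_\rho$ be the probability that $\rho$ occurs under $\pi$. If it is positive, we call $\rho$ *active* and define
$$Q^\pi(\rho,a)=E\{G_\rho\mid \pi\leftarrow(\rho,a),\ \rho\text{ occurs}\}.$$
The action at $\rho$ has no effect until $\rho$ occurs. Hence $P^\pi_\rho$ does not depend on $\pi(\rho)$, and
$$V^{\pi\leftarrow(\rho,a)}-V^{\pi\leftarrow(\rho,b)}=P^\pi_\rho\,\big(Q^\pi(\rho,a)-Q^\pi(\rho,b)\big),\tag{1}$$
where the right side is read as zero if $\rho$ is inactive. This is the identity behind Theorem 1 of [11].

A POMDP is *tie-free* if, for every policy and every active partition, the action values at that partition are distinct. Ties arise naturally. For instance, two actions are tied if they differ only in writing to a memory that is never read again.

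## 4 Learning Algorithm and Analysis

The learner stores a table $Q\in\mathbb R^d$. To *update* $(\rho,a)$ is to replace $Q(\rho,a)$ by $(1-\alpha)Q(\rho,a)+\alpha G_\rho$.

> **Algorithm 1** (Perkins [11]). Start with a table $Q$, a policy $\pi$, and an empty list $\Gamma$. Repeat:
>
> 1. Wherever $\pi(\rho)$ fails to maximize $Q(\rho,\cdot)$, replace it by a maximizer. If $\pi$ has changed, empty $\Gamma$.
> 2. Run one episode of either kind.
>    - *On-policy.* Follow $\pi$. For each $\rho$ that occurs, put $\rho$ in $\Gamma$ and update $(\rho,\pi(\rho))$.
>    - *Off-policy.* Pick $\rho\in\Gamma$ and $a\ne\pi(\rho)$, and follow $\pi\leftarrow(\rho,a)$. Update $(\rho,a)$ if $\rho$ occurs. Put the partitions that precede $\rho$ in $\Gamma$.

The choice of episodes and learning rates is left open, and we call such a choice a *schedule*. The list $\Gamma$ and the sharing of on-policy episodes are refinements of a basic procedure, also described in [11], which we analyze first.

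> **Single-entry schedule.** In episode $t$, draw an entry $(\rho,a)$ uniformly and follow $\pi\leftarrow(\rho,a)$. If $\rho$ occurs, update that entry alone, with $\alpha_t=\min(1,c/t)$. Then make $\pi$ greedy.

We explain after the proof how to run this schedule while obeying the restriction $\rho\in\Gamma$.

**Theorem 1** *Let $0<c<1$. For every POMDP and Lebesgue-almost every initial table, with probability 1 the single-entry schedule changes its policy finitely often, and its final policy is locally optimal.*

*If $c\ge1$, there is a POMDP with one partition and two actions on which, from every initial table, the policy changes infinitely often with probability 1.*

The second statement is proved in Appendix A. For the first, Fubini's theorem allows us to take the initial table uniformly distributed on an arbitrary cube. Let $Q_t$ and $\pi_t$ be the table and the greedy policy before episode $t$. Constants $C$ may depend on the POMDP, on $c$, and on the cube.

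**Lemma 1** *The table $Q_t$ has a density bounded by $Ct^c$.*

**Proof:** Suppose that $Q_t$ has a density. Its greedy policy is then almost surely unique. Represent the randomness of episode $t$ by the entry $(\rho,a)$ and one independent trajectory for each policy, all independent of $Q_t$. Condition on this randomness.

The trajectory used is that of $\pi_t\leftarrow(\rho,a)$. This policy is determined by the coordinates of $Q_t$ *outside* partition $\rho$. The update therefore maps each line parallel to the $(\rho,a)$ axis to itself, by an affine map of slope $1$ or $1-\alpha_t$. By Fubini's theorem, the preimage of any set has at most $(1-\alpha_t)^{-1}$ times the volume of that set. The density bound grows by at most this factor, and $\prod_{u<t}(1-c/u)^{-1}\le Ct^c$. ∎

A *gap* is a difference $D_t=Q_t(\rho,a)-Q_t(\rho,b)$ with $a\ne b$. We identify a gap with its negative, so any two distinct gaps are linearly independent functions of the table. By (1),
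$$D_{t+1}=(1-\alpha_tP/d)\,D_t+\alpha_t(\mu/d+\xi_t),\tag{2}$$
where $P=P_\rho^{\pi_t}$, $\mu=V^{\pi_t\leftarrow(\rho,a)}-V^{\pi_t\leftarrow(\rho,b)}$, and $(\xi_t)$ is a martingale difference sequence. Neither $P$ nor $\mu$ depends on $\pi_t(\rho)$.

For each of the finitely many values of $P$, put
$$W_t=\prod_{u<t}(1-\alpha_uP/d)^{-1},\qquad w_t=\alpha_tW_{t+1}.$$
The sequence $W_t$ is nondecreasing and of order $t^{cP/d}$. The exponent is at most $c/2$, since the existence of a gap implies $d\ge2$. If the policy outside $\rho$ is constant during episodes $t,\ldots,t'-1$, then
$$W_{t'}D_{t'}-W_tD_t=\frac\mu d\sum_{u=t}^{t'-1}w_u+\sum_{u=t}^{t'-1}w_u\xi_u.\tag{3}$$

Let $\eta=(1-c)/(d+7)$, and note that $c/2+\eta<1/2$. Almost surely, the following hold for all large $t$, for every gap and every value of $P$:
$$\|Q_t\|_\infty\le t^\eta,\qquad \|Q_t-Q_{t-1}\|_\infty\le t^{\eta-1},\tag{4}$$
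$$\Big|\sum_{u=t}^{t+\ell-1}w_u\xi_u\Big|\le W_t\,t^{\eta-1}\sqrt{\min(\ell,t)}\quad\text{for all }\ell\ge1.\tag{5}$$

To see this, fix $p>2/\eta$. By convexity, episode $t$ raises the $p$-th moment of an entry by at most $C\alpha_t$. Thus $Q_t$, $t(Q_t-Q_{t-1})$, and $\xi_t$ have $p$-th moments $O(\log t)$. For $\ell\le t$, the Burkholder–Davis–Gundy and Minkowski inequalities bound the $L^p$ norm of the sum in (5) by $CW_tt^{-1}\sqrt\ell\log t$. Since $cP/d<1/2$, they also bound the norm of its supremum over all $\ell$ by $CW_tt^{-1/2}\log t$. Markov's inequality, a union bound over $\ell\le t$, and the Borel–Cantelli lemma give (4) and (5).

We say that a *change* occurs at time $s$ if $\pi_s\ne\pi_{s-1}$. Only one entry has moved, so a change replaces one action by another at a single partition. It *belongs to* the gap between those two actions. That gap has just changed sign, so $|D_s|\le s^{\eta-1}$ for large $s$. The change is *neutral* if $V^{\pi_s}=V^{\pi_{s-1}}$.

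**Lemma 2** *Almost surely, the following holds for all large $s$. If consecutive changes at times $s<s'$ belong to different gaps, then $s'-s>s^{3\eta}$, and at least one of the two changes is not neutral.*

**Proof:** Suppose that $s<s'$ violates the conclusion, and put $\ell=\min(s'-s,s)$. We first show that both gaps satisfy
$$|D_u|\le C\sqrt\ell\,s^{3\eta-1}\qquad(s\le u\le s+\ell).\tag{6}$$

If $s'-s\le s^{3\eta}$, then (4) bounds both gaps by $(\ell+1)s^{\eta-1}$ on this interval, which gives (6).

Otherwise both changes are neutral, so both gaps have $\mu=0$ under $\pi_s$. By (3) and (5), each process $W_uD_u$ stays within $W_ss^{\eta-1}\sqrt\ell$ of its value at time $s$ throughout $[s,s']$. For the first gap, $|W_sD_s|\le W_ss^{\eta-1}$. For the second,
$$|W_{s'}D_{s'}|\le W_{s'}(s')^{\eta-1}\le CW_ss^{\eta-1}.$$
Dividing by $W_u\ge W_s$ again gives (6).

Choose integers $0\le i\le j$ with $2^j\le s<2^{j+1}$ and $2^i\le\ell<2^{i+1}$. The interval $[s,s+\ell]$ contains a multiple $u$ of $2^i$, and $2^j\le u<2^{j+2}$. At time $u$ we have $\|Q_u\|_\infty\le u^\eta$, and two distinct gaps are at most $C2^{i/2+(3\eta-1)j}$ in absolute value. The tables with these properties have total volume at most $C2^{\eta dj+i+(6\eta-2)j}$.

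For each $i$ there are at most $2^{j-i+2}$ possible times $u$. By Lemma 1, the probability that any such pair $(i,u)$ exists for a given $j$ is at most
$$\sum_{i=0}^jC\,2^{j-i}\cdot2^{cj}\cdot2^{\eta dj+i+(6\eta-2)j}=C(j+1)\,2^{-\eta j}.$$
This is summable in $j$, and the Borel–Cantelli lemma finishes the proof. ∎

**Proof of Theorem 1 for $c<1$:** Divide the sequence of changes into *runs*, which are maximal blocks of consecutive changes belonging to the same gap. During a run the algorithm alternates between two policies, so either all of its changes are neutral or none is.

*There are finitely many runs.* Let $s<s'$ be consecutive changes with $s$ large and $s'-s>s^{3\eta}$. Consider a gap $Q(\rho,a)-Q(\rho,b)$ with $\mu>0$ under $\pi_s$. For $u\in\{s'-1,s'\}$ and $\ell=\min(u-s,s)$, equations (3) and (5) give
$$W_uD_u-W_sD_s\ \ge\ \frac{W_s}{s}\Big(\frac{c\mu}{2d}\,\ell-s^\eta\sqrt\ell\Big)\ >\ W_ss^{\eta-1}.\tag{7}$$
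If the change at $s$ belongs to this gap, then (7) gives $D_{s'-1}>0$, so that change was from $b$ to $a$. If the change at $s'$ belongs to this gap, it is also from $b$ to $a$. Otherwise we would have $D_s>0>D_{s'}$, contrary to (7).

Suppose there are infinitely many runs. By Lemma 2, these observations apply to the last and the first change of every late non-neutral run. Such a run therefore starts from the worse of its two policies and finishes at the better one, so it strictly increases $V$. A neutral run leaves $V$ unchanged. By Lemma 2 again, two late neutral runs are never adjacent. The values at the ends of the runs thus eventually never decrease, and they increase infinitely often. This is impossible with finitely many policies.

*No run is infinite.* In an infinite run, the policy outside some partition $\rho$ is eventually constant, and one gap $D_t=Q_t(\rho,a)-Q_t(\rho,b)$ changes sign infinitely often. If $\mu\ne0$, then (3), (5), and $\sum w_t=\infty$ give $W_tD_t\to\pm\infty$, a contradiction. If $\mu=0$, then $W_tD_t$ converges by (3) and (5), because $W_tt^{\eta-1/2}\to0$. Its limit must be zero. We show that this has probability zero.

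Fix a time $s$, a policy $\pi$, and the gap. Consider the auxiliary process that starts from $Q_s$ and updates partition $\rho$ using the trajectories of the policies $\pi\leftarrow(\rho,\cdot)$, whatever the greedy policy may be. Let $I_u$ indicate that this process updates $(\rho,a)$ in episode $u$. The $I_u$ are independent with mean $P/d$. Given the randomness from episode $s$ onward, the auxiliary value of $W_tD_t$ is an affine function of $Q_s$. The coefficient of $Q_s(\rho,a)$ is
$$W_t\prod_{u=s}^{t-1}(1-\alpha_uI_u).$$
This coefficient almost surely has a positive limit, since $\sum\alpha_u(P/d-I_u)$ and $\sum\alpha_u^2$ converge. With the other coordinates fixed, at most one value of $Q_s(\rho,a)$ therefore gives $W_tD_t\to0$. The table $Q_s$ has a density and is independent of the later randomness, so the event has probability zero. A countable union over $s$, $\pi$, and the gap covers all infinite neutral runs.

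*The final policy is locally optimal.* We now know that $\pi_t$ eventually equals some $\pi$. If $V^{\pi\leftarrow(\rho,a)}>V^\pi$, then (3) and (5) show that $Q_t(\rho,a)-Q_t(\rho,\pi(\rho))$ is eventually positive. This contradicts the greediness of $\pi$. ∎

To obey the restriction $\rho\in\Gamma$, let $t$ count trials of the following form. Draw $(\rho,a)$ and run an on-policy episode with learning rate zero. If $\rho$ occurs, it is now in $\Gamma$, and we carry out the single-entry episode. Otherwise the trial ends. The extra episode acts as a coin whose bias does not depend on $\pi(\rho)$, so Lemma 1 is unaffected. In (2), the pair $(P,\mu)$ becomes $(P^2,P\mu)$, and $P\mu$ has the sign of $\mu$. The rest of the proof is unchanged. Thus Algorithm 1 itself has a schedule, chosen without knowledge of the POMDP's dynamics, under which the conjectured convergence holds.

## 5 Shared Updates and Sample Averages

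We now let an on-policy episode update many entries, and we use $\alpha=1/n$ for the $n$-th update of an entry. We consider two kinds of schedule.

The *experimental schedule* is the one used in Section 6 of [11]. An episode is on-policy with probability $1/(|\Gamma|+1)$. Otherwise $\rho\in\Gamma$ and then $a\ne\pi(\rho)$ are drawn uniformly.

The *weighted schedule* has parameters $\kappa>0$ and $\zeta\in(0,1)$. It draws the kind of episode by giving weight $\kappa$ to the on-policy choice and weight 1 to each permitted off-policy entry. A partition is updated only if it was in $\Gamma$ when the episode began. Each remaining update is independently skipped with probability $\zeta$, which may be arbitrarily small. Skipping plays the part of inertia in game dynamics [7].

**Theorem 2** *Fix $\zeta\in(0,1)$.*

*(a) If $\kappa=1$, then on every tie-free POMDP and from every initial table, the weighted schedule converges to a locally optimal policy with probability 1.*

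*(b) If $\kappa\ne1$, then for every $m\ge2$ there is a finite tie-free POMDP, with four non-terminal observations and $m$ actions, on which the weighted schedule changes its reactive policy infinitely often with positive probability. The initial table can be zero.*

*(c) The conclusion of (b) holds for the experimental schedule for every $m\ge3$.*

Parts (b) and (c) are proved in Appendix B. For part (a) we adapt the plan of Oliviers and Vinnicombe [8]: show that, with a fixed positive probability, the next change is an improvement or never happens.

Let $\kappa=1$. Let $n(\rho,a)$ count the updates of an entry, and put $n(\rho)=\sum_an(\rho,a)$. Given the past, and given that an episode updates $\rho$, the updated action $a$ is uniform on $A(\rho)$. The sampled return has a law determined by $(\pi,\rho,a)$, with mean $Q^\pi(\rho,a)$.

Choose $K$ larger than every $|Q^\pi(\rho,a)|$, and large enough that each of these laws, with mean $q$, gives positive mass to both $[q,K]$ and $[-K,q]$. For any $\varepsilon>0$, the strong law for martingales shows that, almost surely on $\{n(\rho)\to\infty\}$, eventually
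$$\Big|\frac{n(\rho,a)}{n(\rho)}-\frac1{|A(\rho)|}\Big|\le\varepsilon\quad\text{and}\quad|Q(\rho,a)|\le K\qquad\text{for all }a.\tag{8}$$

**Lemma 3** *There are $\varepsilon,n_0,p>0$ with the following property. Suppose that every active partition satisfies (8) and $n(\rho)\ge n_0$ when an episode begins. Then, with conditional probability at least $p$, the policy either never changes again or next changes to a strictly better policy.*

**Proof:** Let $\delta>0$ be a lower bound on the differences between action values at active partitions, over all policies. At an active partition $\rho$, write $g=\pi(\rho)$, $m=|A(\rho)|$, $q_a=Q^\pi(\rho,a)$, and $Q_a=Q(\rho,a)$. Call $b$ *inferior* if $q_b<q_g$.

We first prescribe a bounded number of episodes. On-policy episodes with all updates skipped put every active partition in $\Gamma$. Then, updating one entry at a time, we do the following at each active partition. The integer $J$ is chosen below.

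- If $q_g\ge Q_g+\delta/2$, update $g$ exactly $J$ times with returns in $[q_g,K]$.
- Otherwise every inferior $b$ has $q_b<Q_g-\delta/2$. Update each such $b$ exactly $J$ times with returns in $[-K,q_b]$.

This sequence has probability at least some $p_J>0$ and causes no change of policy. Afterwards, $n(\rho)(Q_g-Q_b)\ge J\delta/2$ for every inferior $b$. If $n_0$ is large, (8) still holds with $2\varepsilon$ in place of $\varepsilon$. Let $n$, $n_a$, and $Q_a$ denote the counts and estimates at this point.

Until the policy changes, the subsequent updates of $\rho$ form an i.i.d. sequence, which we extend by independent samples if it ends. Among its first $j$ terms, let $j_a$ have action $a$, and let $Z_a(j)$ be the sum of their deviations from $q_a$. By the strong law and a union bound, there is $h=h(\varepsilon)$ such that, with probability at least $1/2$,
$$|j_a-j/m|\le h+\varepsilon j\quad\text{and}\quad|Z_a(j)|\le h+\varepsilon j\qquad\text{for all active }\rho\text{ and all }a,j.\tag{9}$$
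The estimate after $j$ updates of $\rho$ is
$$Q_a(j)=Q_a+\frac{j_a(q_a-Q_a)+Z_a(j)}{n_a+j_a}.$$
For small $\varepsilon$ and $n_0\ge h/\varepsilon$, (9) gives $(n+j)/(n_a+j_a)=m(1+O(\varepsilon))$. Hence
$$(n+j)Q_a(j)=nQ_a+jq_a+O(h+\varepsilon j),$$
with a constant depending only on $K$ and $d$. For inferior $b$ it follows that
$$(n+j)\big(Q_g(j)-Q_b(j)\big)\ge J\delta/2+j\delta-C(h+\varepsilon j).$$
Choose $\varepsilon\le\delta/C$, then $h$, then $J>2Ch/\delta$, and finally $n_0$. On the event (9), no inferior action catches up with $g$, up to and including the first change.

It remains to deal with simultaneous changes. Call a proposed update *improving* if it would make $g$ non-greedy and leave only actions with $q_a>q_g$ greedy. Let $F_t$ be the event that there has been no change since the prescribed episodes and that episode $t$ proposes an improving update. This event does not depend on the skipping decisions of episode $t$. Given $F_t$, an improving update is the only one performed with probability at least $\theta=(1-\zeta)\zeta^k$. In that case the first change increases $V$, by (1).

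These successes are disjoint for different $t$. On the event (9), either the policy never changes or some $F_t$ occurs. We may therefore take $p=p_J\theta/2$. ∎

**Proof of Theorem 2(a):** Suppose that a policy $\pi$ is entered infinitely often. After each entry, any given active partition has a fixed positive probability of joining $\Gamma$ in the first episode, which makes no update, and of being updated in the second. By the conditional Borel–Cantelli lemma, $n(\rho)\to\infty$ for all active $\rho$. Lemma 3 therefore applies at all late entries. By the conditional Borel–Cantelli lemma again, $\pi$ is left infinitely often for a strictly better policy.

Almost surely, then, the finite set of policies entered infinitely often has no member of largest value. So it is empty. Under the final policy, all entries of active partitions are updated infinitely often, and their averages converge to the true action values. Greediness and (1) give local optimality. ∎

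## 6 Conclusion

Whether Perkins's conjecture holds depends on the schedule. It holds for single-entry updating with a randomly initialized table and rates $c/t$, $c<1$, whatever ties the problem contains. This range cannot be enlarged if one constant is to serve for all table sizes. Under the weighted schedule, convergence on all tie-free problems holds exactly when $\kappa=1$. The conjecture fails for the schedule of the original experiments.

Our results are asymptotic and give no bound on the time of the last change. We have not determined the best constant $c$ for a given table size. We have also not settled the experimental schedule on tie-free problems with only two actions per partition.

## Appendix A: Non-Convergence for $c\ge1$

Take a one-step problem with two actions, each paying $\pm1$ with equal probability. We allow any deterministic learning rates with $1/t\le\alpha_t\le1$.

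Equation (3) holds with $d=2$, $P=1$, and $\mu=0$. The table is bounded, so the $\xi_t$ are bounded, and their conditional variances are at least 1. Also $W_t\ge\sqrt t/C$, so $\sum w_t^2=\infty$.

Fix $s$ and condition on the past at time $s$. Put $v_t^2=\sum_{u=s}^{t-1}w_u^2$ and $Z=(W_tD_t-W_sD_s)/v_t$. Then $EZ=0$ and $EZ^2\ge1$, and Azuma's inequality gives $EZ^4\le C$. Hölder's inequality bounds $EZ^+=EZ^-$ away from zero. The Paley–Zygmund inequality then gives a constant $p>0$, independent of $s$ and $t$, such that each of the events $Z>p$ and $Z<-p$ has probability at least $p$.

Since $v_t\to\infty$, the event that $D_t\ge0$ eventually has conditional probability at most $1-p$ at every time $s$. By Lévy's zero–one law it has probability zero. The same holds for the event that $D_t\le0$ eventually. The policy therefore changes infinitely often. ∎

## Appendix B: Non-Convergence under Unequal Sampling

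We prove parts (b) and (c) of Theorem 2. In our example every episode contains all four partitions, so $\Gamma$ is either empty or full. When it is full, the experimental schedule samples with weight $\kappa=m-1>1$ and $\zeta=0$. Its only other difference from a weighted schedule is that it also updates when $\Gamma$ is empty.

The idea is to shift both action values at one partition by the same large amount. This leaves the better action unchanged. Under unequal sampling, however, the two estimates respond at different speeds, and the learner is pushed back to the worse action. Three other partitions switch the shift on and off.

**The POMDP.** The observations are $X,Y_1,Y_2,Y_3$, each with actions $0,\ldots,m-1$. A policy using only actions 0 and 1 is *binary* and is written $(x,y)$, with $y=y_1y_2y_3$. Let $\sigma=\operatorname{sign}(\kappa-1)$ and
$$\lambda=\frac{(1-\zeta)\min(1,\kappa)}{17(\kappa+4m-4)},\qquad \nu=\frac{\lambda|\kappa^2-1|}4,\qquad \phi_0=\frac{\nu}{2\nu+4/\lambda},$$
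$$M=1+\frac4{\lambda\phi_0},\qquad B=\frac{8(M+3)}{\lambda\nu}.$$
We will take $L$ large, and then $\varepsilon\in(0,1/2)$ small in terms of $L$. Define $V$ on binary policies as follows.

| $y$ | 000 | 100 | 110 | 111 | 011 | 001 | 010 | 101 |
|---|---|---|---|---|---|---|---|---|
| $x=0$ | $0$ | $\varepsilon$ | $1$ | $-2ML^3$ | $-ML^3$ | $-L^2$ | $-3ML^3$ | $-2L^2$ |
| $x=1$ | $-1$ | $\varepsilon-1$ | $L^2$ | $L^3$ | $2L^3$ | $-L^2-1$ | $-2$ | $-2L^2-1$ |

Put
$$\beta_\rho(\pi)=-V(\pi\leftarrow(\rho,0))-\sigma BL^3\,\mathbf 1\{\rho=X,\ y\in\{011,001\}\}.$$
This does not depend on $\pi(\rho)$. Let $K$, independent of $\varepsilon$, bound $|V|+4|\beta_\rho|$ on binary policies. Give the non-binary policies distinct values of $V$ below $-8K$.

The environment draws a uniform ordering $\rho_0,\ldots,\rho_3$ of the observations and four independent fair noise terms $z_\rho=\pm3K$. It presents the observations in that order and records the actions in its hidden state. Define
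$$G_\rho=V(\pi)+4\beta_\rho(\pi)\,\mathbf 1\{\rho=\rho_3\}+z_\rho.$$
Let $\gamma=1$, $r_3=G_{\rho_3}$, and $r_i=G_{\rho_i}-G_{\rho_{i+1}}$ for $i<3$. Each reward depends only on actions already taken, so this is a finite POMDP. The return following $\rho$ is $G_\rho$. Consequently $V^\pi=V(\pi)$ and
$$Q^\pi(\rho,a)=V(\pi\leftarrow(\rho,a))+\beta_\rho(\pi).$$
The POMDP is tie-free, and $Q^\pi(Y_i,0)=0$ for every $\pi$.

**A set of paths with positive probability.** Over the first $t$ episodes, let $T_\pi$ count the episodes whose greedy policy is $\pi$, and let $N_{e,\pi}$ count the updates of entry $e$ in those episodes. Let $n_e=\sum_\pi N_{e,\pi}$, and let $S_e$ be the sum of the returns used. Thus $Q(e)=S_e/n_e$ once $n_e>0$. Abbreviate $S_{(Y_i,1)}$ to $S_i$. Call time $t$ *ready* if
$$S_i\le-L^{-3}t\quad(i=1,2,3),\qquad n_e\ge\lambda t/2\quad\text{for all entries with action 0 or 1}.$$

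Start from the zero table and the policy $(0,000)$. After the first episode, prescribe many rounds, each containing all $4m-3$ kinds of episode, with no updates skipped. Give the on-policy updates alternating noise signs, starting with plus, and give all off-policy updates negative noise.

The estimates for action 0 stay nonnegative and all others stay nonpositive, so the policy does not change. At the final time $t_0$, each $S_{(\rho,0)}$ is $0$ or $3K$, and $t_0$ is ready. This opening has positive probability for arbitrarily large $t_0$. The policy is binary forever after, since the returns for actions above 1 are below $-4K$ and all others lie in $[-4K,4K]$. From now on, $e$ ranges over entries with action 0 or 1.

After $t_0$, the following are martingales with bounded increments:

- $S_e-\sum_\pi Q^\pi(e)N_{e,\pi}$;
- $N_{e,\pi}$ minus its compensator;
- the number of episodes under $\pi$ with $\Gamma$ empty and all four noise terms positive, minus $1/16$ of the number of episodes under $\pi$ with $\Gamma$ empty.

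Call a path *regular* if it has the prescribed opening and each of these martingales stays within $t^{2/3}$ of its value at $t_0$ for all $t\ge t_0$. By Azuma's inequality, regular paths have positive probability for large $t_0$. It is therefore enough to prove the following.

**Claim** *There is a time $t_*$, independent of $t_0$, such that on a regular path every ready time $t\ge\max(t_0,t_*)$ is followed by visits to $(0,000)$ and $(1,011)$, and then by another ready time.*

**Passing to a limit.** We use a fluid-limit argument, as in queueing theory [5]. If the claim is false, take counterexamples with $t\to\infty$ and rescale each cumulative quantity $F$ to $F(\lfloor ut\rfloor)/t$, for $u\ge1$. Since increments are bounded, a subsequence converges locally uniformly to Lipschitz functions. We keep the same names for the limits and put $Q(e)=S_e/n_e$. For almost every $u$:

1. $\sum_\pi\dot T_\pi=1$, and $\dot T_\pi=0$ unless $\pi$ is greedy for $Q$.
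2. $\dot S_e=\sum_\pi Q^\pi(e)\dot N_{e,\pi}$. Moreover $S_{(Y_i,0)}=0$ and $|Q(e)|\le4K$.
3. $\lambda\dot T_\pi\le\dot N_{e,\pi}\le\dot T_\pi$.
4. If $\pi(X)=x$, then $\sigma\big(\dot N_{(X,x),\pi}-\kappa\dot N_{(X,1-x),\pi}\big)\ge0$, with equality when the greedy policy is unique.

Properties 1 and 2 follow from greediness and regularity.

For property 3, it suffices that at least $1/17$ of the limiting time under each policy is spent with $\Gamma$ full. In the weighted schedule, an episode with $\Gamma$ empty never changes the policy. In the experimental schedule, regularity keeps all estimates below $2K$ on bounded rescaled intervals, for large $t$. An on-policy episode with four positive noise terms has returns at least $2K$, so it does not change the policy. Thus at least $1/16$ of the episodes with $\Gamma$ empty are followed by one with the same policy and $\Gamma$ full.

For property 4, episodes with $\Gamma$ full give equality. Episodes with $\Gamma$ empty add updates only in the experimental schedule, where $\sigma=1$, and only to greedy entries. There are no such episodes near a time at which the limiting greedy policy is unique.

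Property 3 gives $\lambda u/2<n_e\le u$ for $u>1$. When $S_i\ne0$, its sign determines $y_i$. Likewise the sign of $D=Q(X,1)-Q(X,0)$ determines $x$.

**The cycle.** We show that the limit passes through the phases below. The last three columns give $Q^\pi(Y_i,1)$. Under a single policy, $\dot S_i$ equals this value times a factor in $[\lambda,1]$. A pair lists the values for $x=0$ and $x=1$.

| Phase | $y$ | $x$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|---|
| 1 | 000 | either | $\varepsilon$ | $(-3ML^3,\ -1)$ | $-L^2$ |
| 2 | 100 | 0 | $\varepsilon$ | $1-\varepsilon$ | $-2L^2-\varepsilon$ |
| 3 | 110 | 0 | $3ML^3+1$ | $1-\varepsilon$ | $-2ML^3-1$ |
| 4 | 110 | 1 | $L^2+2$ | $L^2+1-\varepsilon$ | $L^3-L^2$ |
| 5 | 111 | 1 | $-L^3$ | $L^3+2L^2+1$ | $L^3-L^2$ |
| 6 | 011 | either | $(-ML^3,\ -L^3)$ | $(L^2-ML^3,\ 2L^3+L^2+1)$ | $(2ML^3,\ 2L^3+2)$ |
| 7 | 001 | either | $-L^2$ | as in phase 6 | $-L^2$ |

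Each phase ends when one of $S_1,S_2,S_3,D$ reaches zero. A partition's action values do not depend on its own action, so the bound on that quantity's derivative holds on both sides of zero. The crossing is therefore strict. The constants in $O$, $\Omega$, and $\Theta$ below do not depend on $L$, on $\varepsilon$, or on the limit path.

*Phases 1 and 2.* In phase 1, $S_2$ and $S_3$ stay negative, and $S_1$ reaches zero after a finite time of at least $L^{-3}/\varepsilon$. In both phases the action values at $X$ are $0$ and $-1$, so the estimates are within $10K/(\lambda u)$ of these values. Hence $x=0$ from time $30K/\lambda$ onward, which is early in phase 1 when $\varepsilon$ is small. From then on, $n_{(X,0)}-\kappa n_{(X,1)}$ is constant by property 4. Phase 2 ends when $S_2$ reaches zero.

Rescale once more so that phase 2 ends at time 1. For small $\varepsilon$ we then have $0<S_1\le\varepsilon$ and $-3L^2\le S_3<0$. As $\varepsilon\to0$, uniformly over limit paths,
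$$Q(X,0)\to0,\qquad Q(X,1)\to-1,\qquad n_{(X,0)}/n_{(X,1)}\to\kappa.$$

We derive the estimates for phases 3 to 7 for as long as
$$u\le2,\qquad|Q(X,\cdot)|\le L^3,\qquad\sigma\Big(\kappa\frac{n_{(X,0)}}{n_{(X,1)}}-1\Big)\ge\frac{|\kappa^2-1|}2.\tag{10}$$
They will show that $u-1=O(1/L)$ and $Q(X,\cdot)=O(L^2)$. So (10) holds throughout these phases when $L$ is large.

*Phase 3.* The action values at $X$ are $0$ and $L^2-1$. Thus $D$ rises at rate $\Theta(L^2)$ and reaches zero after time $\Theta(L^{-2})$. At that point $S_1=O(L)$, $S_2=\Theta(L^{-2})$, and $|S_3|=O(L^2)$.

*Phases 4 and 5.* The estimate $Q(X,0)$ stays near zero while $Q(X,1)$ moves toward a value of at least $L^2-1$, so $D$ stays positive. In phase 4, $S_3$ reaches zero in time $O(1/L)$, leaving $S_1$, $S_2$, and $Q(X,\cdot)$ of size $O(L)$. In phase 5, $S_1$ returns to zero in time $O(L^{-2})$. At that point $S_2$, $S_3$, and $D$ are positive and $O(L)$.

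*Phases 6 and 7.* For both actions at $X$, the difference $Q^\pi(X,x)-Q(X,x)$ is now within $(M+3)L^3$ of $-\sigma BL^3$. Differentiating $S_e/n_e$ gives
$$\dot D\le BL^3\sum_\pi\sigma\Big(\frac{\dot N_{(X,0),\pi}}{n_{(X,0)}}-\frac{\dot N_{(X,1),\pi}}{n_{(X,1)}}\Big)+\frac{4(M+3)L^3}\lambda.$$
By properties 3 and 4 and by (10), a summand with $\pi(X)=1$ is at most $-\nu\dot T_\pi$. A summand with $\pi(X)=0$ is at most $2\dot T_\pi/\lambda$. Writing $\phi=\sum_{\pi(X)=0}\dot T_\pi$ and using the definition of $B$, we obtain
$$\dot D\le BL^3\big(-\nu/2+(\nu+2/\lambda)\phi\big).\tag{11}$$

While $D>0$ we have $\phi=0$. So the path spends a positive time, at most $O(L^{-2})$, at $(1,011)$ before $D$ reaches zero, and $D$ then stays nonpositive. Where $D<0$ we have $\phi=1$. Almost everywhere on $\{D=0\}$ we have $\dot D=0$, and (11) forces $\phi\ge\phi_0$. For the rest of these two phases, therefore,
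$$\dot S_2\le-\lambda\phi_0(M-1)L^3+3L^3=-L^3.$$

Phase 6 thus ends with $S_2=0$ after time $O(L^{-2})$, and $S_3$ is still $O(L)$. This phase lasts for time $\Omega(L^{-5})$, because $S_2$ starts at $\Omega(L^{-2})$ and has derivative $O(L^3)$. Hence $S_1\le-\Omega(L^{-2})$ at its end. In phase 7, $S_1$ and $S_2$ keep decreasing, and $S_3$ reaches zero in time $O(1/L)$. The estimates at $X$ have derivative $O(L^3)$, so they remain $O(L^2)$. This confirms (10).

*Return to a ready time.* The path is now in phase 1 again. One time unit later we have $u\le3$, $S_2,S_3\le-\lambda$, and $S_1\le-\Omega(L^{-2})+\varepsilon$. For large $L$ and small $\varepsilon$, all the inequalities defining a ready time hold strictly. On the way, the limit has spent positive time at both $(0,000)$ and $(1,011)$. The same is then true of the approximating paths for large $t$, contrary to their choice. This proves the claim, and with it parts (b) and (c) of Theorem 2. ∎

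### Discussion

On regular paths the learner repeatedly finds the globally optimal policy, of value $2L^3$, and abandons it for a policy of value 0. The case $m=4$ has the same number of actions, learning rates, and sampling rule as the reactive-policy experiment in [11].

The harm done by unequal learning speeds has been observed before, in Markov decision processes [3, 9] and in games [2]. The sample-average counterexamples of [9] use sampling distributions designed separately for each greedy policy. Here the sampling rule is fixed in advance, and its bias may be arbitrarily small and of either sign.
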